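\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bussproofs}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\LK}{\mathbf{LK}}
\newcommand{\LKE}{\mathbf{LKE}}
\newcommand{\PRA}{\mathbf{PRA}}
\newcommand{\Ecal}{\mathcal{E}}

\title{Proof Schemata and Induction on Parameters:\\ A Short Proof of the Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A proof schema describes a family of induction-free proofs by primitive recursion.
Leitsch, Loli\'c and Mahler showed that proof schemata simulate primitive recursive
arithmetic as long as induction variables are not quantified, and they gave a
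translation back. We give a short proof of both directions under the same restriction,
for the induction rule that may conclude at any term built from induction variables.
The proof treats one inference at a time and uses no cut-elimination. Our translation
back, like theirs, may use quantified induction formulas. We show that these are
unavoidable, and we identify a class of schemata that proves exactly the sequents
provable by quantifier-free induction.
\end{abstract}

\section{Introduction}

A proof by induction need not have a Herbrand sequent, since an induction inference
can block the elimination of cuts \cite{Takeuti}. Proof schemata get around this by
replacing the inference with a recursion that yields an ordinary proof for each
numeral. To compare the two formalisms one must convert recursive calls into induction
hypotheses and back. The following example shows where quantifiers interfere.

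\begin{example}\label{ex}
Let $R(x,u)$ be an atom and let $\Gamma$ consist of the sentences $\forall x\,R(x,0)$
and $\forall u\forall x\,(R(s(x),u)\to R(x,s(u)))$. The sequent $\Gamma\vdash R(a,0)$
is provable outright. We get from $m$ to $s(m)$ by
\begin{prooftree}
\AxiomC{$\Gamma\vdash R(a,m)$}
\RightLabel{$\forall_r$}
\UnaryInfC{$\Gamma\vdash\forall x\,R(x,m)$}
\AxiomC{$\Gamma,\forall x\,R(x,m)\vdash R(a,s(m))$}
\RightLabel{$cut,c_l^*$}
\BinaryInfC{$\Gamma\vdash R(a,s(m))$}
\end{prooftree}
where the right leaf is provable in pure logic and the left leaf is the recursive call.
If the call is replaced by the hypothesis $R(a,m)$, the inference $\forall_r$ becomes
incorrect. If it is replaced by the hypothesis $\forall a\,R(a,m)$, every inference can
stay where it is.
\end{example}

Proof schemata grew out of the analysis of F\"urstenberg's proof that there are
infinitely many primes \cite{BHLRS}. For one parameter they were defined in
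\cite{DLRW,LPW} and shown to correspond to so-called $k$-simple induction. Schemata
with several parameters are developed in \cite{Lolic}. Leitsch, Loli\'c and Mahler
related them to primitive recursive arithmetic, first for proofs without quantifiers
\cite{LLM24} and then for proofs in which the induction variables are not quantified
\cite{LLM}. Other notions of schema have been compared with Peano arithmetic \cite{CL}
and with cyclic proofs \cite{LLM26}; we do not consider those here.

We give a shorter proof of the result of \cite{LLM}, under the same restriction on
induction variables. There, a schema is turned into a proof by eliminating cuts, so as
to remove strong quantifier inferences from the branches that lead to recursive calls.
We keep these inferences and choose the hypothesis as in Example~\ref{ex}. In the other
direction, \cite{DLRW,LLM24,LLM} order the inductions of a proof and transform the
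subproofs lying between them. We give every sequent its own proof symbol, so that only
single inferences have to be checked.

The statement itself needs one correction. The calculus defined in \cite{LLM} has
quantifier-free induction formulas, but Example~1 and the proof of Lemma~1 of that paper
apply induction to formulas with quantifiers. If the restriction is taken literally,
that lemma, which asserts that every schema translates back, is false
(Proposition~\ref{prop}). We therefore work with an arbitrary class of induction
formulas closed under substitution for parameters. This covers both readings at no
extra cost.

\section{The Language and the Calculi}

We use the language of primitive recursive arithmetic \cite{Girard}. It has equality,
$0$, the successor $s$, and a function symbol for every primitive recursive definition.
The set of defining equations is $\Ecal$. There are infinitely many \emph{parameters}
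and infinitely many \emph{ordinary variables}, and only ordinary variables may be bound.
A \emph{parameter term} is a term without ordinary variables. A \emph{parameter
substitution} replaces parameters by parameter terms.

The calculus $\LKE$ is Gentzen's $\LK$ with cut, on multisets, together with the rule
that replaces an occurrence of $t$ by $t'$ when $t=t'$ is an instance of an equation in
$\Ecal$. Binary rules join the contexts of their premises. The word \emph{eigenvariable}
always refers to $\forall_r$ and $\exists_l$. An eigenvariable must be an ordinary
variable that is not free in the conclusion of its inference. The axioms are the
sequents $A\vdash A$ with $A$ atomic; from them $A\vdash A$ is derivable for every $A$.
Both translations below work unchanged if further axioms closed under substitution,
such as those for equality and successor, are added to $\LKE$.

\begin{definition}[calculi with induction]\label{def:pra}
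Let $\Phi$ be a set of formulas closed under parameter substitutions. The calculus
$\PRA(\Phi)$ extends $\LKE$ by
\begin{prooftree}
\AxiomC{$\Gamma\vdash\Delta,F(0)$}
\AxiomC{$\Gamma,F(y)\vdash\Delta,F(s(y))$}
\RightLabel{$ind$}
\BinaryInfC{$\Gamma\vdash\Delta,F(t)$}
\end{prooftree}
where $F\in\Phi$, the parameter $y$ does not occur in $\Gamma,\Delta$, the term $t$ is a
parameter term, and $F(r)$ stands for $F\{y\leftarrow r\}$. We write $\PRA$ if $\Phi$
consists of the quantifier-free formulas and $\PRA^+$ if it consists of all formulas.
\end{definition}

Induction variables are thus parameters, which expresses the restriction of \cite{LLM}
that $\forall_r$ and $\exists_l$ are not applied to them. In \cite{LLM} the rule is
printed with a variable in place of $t$ and is regarded as equivalent to the form with
a term. The translation of schemata given there substitutes terms into finished proofs,
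and so produces the form with a term. We use this form throughout. It includes the
printed one, and we do not rely on the equivalence.

As usual, proofs can be instantiated:
\begin{equation}\label{sub}
\text{if $\PRA(\Phi)$ proves $S$, then it proves $S\Psi$ for every parameter
substitution $\Psi$.}
\end{equation}
This follows by induction on the proof. An $\LKE$-inference stays correct under $\Psi$,
since parameter terms contain no bound variables or eigenvariables. At $ind$, modify
$\Psi$ for the right premise so that it sends $y$ to a fresh parameter.

\section{Proof Schemata}

\begin{definition}[proof schema]\label{def:schema}
A \emph{proof schema} is a finite sequence $\delta_1<\dots<\delta_k$ of proof symbols.
Each symbol $\delta$ carries a sequent $S(\delta)$, an \emph{active} parameter
$m_\delta$, and two $\LKE$-derivations:
\[
\rho_0(\delta)\ \text{ of }\ S(\delta)\{m_\delta\leftarrow 0\}
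\qquad\text{and}\qquad
\rho_1(\delta)\ \text{ of }\ S(\delta)\{m_\delta\leftarrow s(m_\delta)\}.
\]
Every leaf of these derivations is
\begin{itemize}
\item an axiom, or
\item a \emph{call} $(\delta',\Psi)\colon S(\delta')\Psi$, where $\delta'<\delta$ and
$\Psi$ is a parameter substitution, or
\item in $\rho_1(\delta)$ only, the \emph{self-call} $(\delta,\emptyset)\colon S(\delta)$.
\end{itemize}
The \emph{end-sequent} of the schema is $S(\delta_k)$.
\end{definition}

Once numerals are assigned to the parameters, evaluating terms and unfolding calls gives
a proof without induction. The translations do not refer to this evaluation.

Definition~\ref{def:schema} is the one in \cite[Section~3]{LLM} with less bookkeeping.
The order on symbols used there can be extended to a linear one. As the passive
parameters of $\delta$ one can take all parameters of the schema other than $m_\delta$.
To make $\rho_0(\delta)$ free of $m_\delta$, substitute $0$ for $m_\delta$ in it, labels
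included. A symbol without recursion is one with a fresh active parameter and
$\rho_0(\delta)=\rho_1(\delta)$.

We now name the formula on which a symbol performs its induction.

\begin{definition}[invariant]\label{def:inv}
Suppose that $m_\delta$ occurs in $S(\delta)$. Let $\vec x$ list the eigenvariables of
$\rho_1(\delta)$ that are free in $S(\delta)$. Write $S(\delta)$ as
\[
\Gamma,A_1,\dots,A_p\vdash\Delta,B_1,\dots,B_q,
\]
where the $A_i$ and $B_j$ are the formulas in which $m_\delta$ or a member of $\vec x$
is free. The \emph{invariant} of $\delta$ is
\[
\forall\vec x\,(\neg A_1\lor\dots\lor\neg A_p\lor B_1\lor\dots\lor B_q).
\]
If $m_\delta$ does not occur in $S(\delta)$, then $\delta$ has no invariant.
\end{definition}

The invariant in Example~\ref{ex} is $\forall a\,R(a,m)$.

\section{Simulation Between Arithmetic and Proof Schemata}

From the earlier translations \cite{DLRW,LLM24,LLM} we retain the induction along the
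proof symbols, the reading of a sequent as a disjunction, and the cut that joins a
self-call to an induction step. Carrying a universally closed hypothesis through a
derivation is the standard proof of the deduction theorem. What we add is the choice of
invariant and the use of one symbol per sequent. Fix $\Phi$ as in
Definition~\ref{def:pra}.

\begin{lemma}\label{lem:back}
If all invariants of a proof schema belong to $\Phi$, then its end-sequent is provable
in $\PRA(\Phi)$.
\end{lemma}

\begin{proof}
We show by induction along $<$ that every $S(\delta)$ is provable. By the induction
hypothesis and \eqref{sub}, all calls to symbols below $\delta$ are provable sequents.
Put $m=m_\delta$. Then $\rho_0(\delta)$ yields a proof of $S(\delta)\{m\leftarrow0\}$.
If $m$ does not occur in $S(\delta)$, we are done.

Otherwise let $I(m)$ be the invariant, with the notation of Definition~\ref{def:inv}.
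From $A_i\vdash A_i$ and $B_j\vdash B_j$, the rules $\neg_l$, $\lor_l$, $\forall_l$ and
weakening give
\begin{equation}\label{hyp}
I(m),\Gamma,A_1,\dots,A_p\vdash\Delta,B_1,\dots,B_q.
\end{equation}
Add $I(m)$ to the antecedent of every sequent of $\rho_1(\delta)$, contracting the two
copies after each binary inference. All inferences stay correct, because no
eigenvariable of $\rho_1(\delta)$ is free in $I(m)$. The self-calls become \eqref{hyp},
and the other leaves become weakenings of provable sequents. Hence
$S(\delta)\{m\leftarrow s(m)\}$ is provable with $I(m)$ added to its antecedent.

Apply $\neg_r$, $\lor_r$ and $\forall_r$ to this sequent and to
$S(\delta)\{m\leftarrow0\}$. This is allowed, since no member of $\vec x$ is free in
$\Gamma$, $\Delta$ or $I(m)$, and it gives the premises of
\begin{prooftree}
\AxiomC{$\Gamma\vdash\Delta,I(0)$}
\AxiomC{$\Gamma,I(m)\vdash\Delta,I(s(m))$}
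\RightLabel{$ind$}
\BinaryInfC{$\Gamma\vdash\Delta,I(m)$}
\end{prooftree}
The inference is correct, as $I(m)\in\Phi$ and $m$ does not occur in $\Gamma,\Delta$.
A cut with \eqref{hyp} and contractions give $S(\delta)$.
\end{proof}

\begin{lemma}\label{lem:forth}
If $S$ is provable in $\PRA(\Phi)$, then $S$ is the end-sequent of a proof schema all of
whose invariants belong to $\Phi$.
\end{lemma}

\begin{proof}
List the sequents of the proof as $S_1,\dots,S_k=S$, with premises before conclusions.
We define symbols $\delta_1<\dots<\delta_k$ such that $S_i=S(\delta_i)\Psi_i$ for a
parameter substitution $\Psi_i$. Every later symbol may then use $S_i$ as a leaf, namely
as the call labeled $(\delta_i,\Psi_i)$.

If $S_i$ is an axiom or the conclusion of an $\LKE$-inference, let $S(\delta_i)=S_i$,
let $\Psi_i$ be the identity, and choose a fresh active parameter. Both derivations
consist of that axiom or that single inference, whose premises are calls.

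Otherwise $S_i$ is the conclusion $\Gamma\vdash\Delta,F(t)$ of an induction on $y$. Let
$S(\delta_i)$ be $\Gamma\vdash\Delta,F(y)$, let $y$ be the active parameter, and let
$\Psi_i=\{y\leftarrow t\}$. Substitution for $y$ does not affect $\Gamma,\Delta$. So
$S(\delta_i)\Psi_i=S_i$, and we can take for $\rho_0(\delta_i)$ the call to the left
premise $\Gamma\vdash\Delta,F(0)$, and for $\rho_1(\delta_i)$
\begin{prooftree}
\AxiomC{$\Gamma\vdash\Delta,F(y)$}
\AxiomC{$\Gamma,F(y)\vdash\Delta,F(s(y))$}
\RightLabel{$cut,c_l^*,c_r^*$}
\BinaryInfC{$\Gamma\vdash\Delta,F(s(y))$}
\end{prooftree}
whose leaves are the self-call and the call to the right premise. This derivation has no
eigenvariables, so the invariant of $\delta_i$, if there is one, is $F(y)\in\Phi$.

Finally, add a greatest symbol with sequent $S$ and a fresh active parameter, whose two
derivations are the call to $S_k$. Symbols with a fresh active parameter have no
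invariant.
\end{proof}

Nested inductions need no separate treatment. If an inner induction concludes at the
variable $y$ of an outer one, then $y$ is handed on as a passive parameter until the
symbol of the outer induction makes it active. Together the two lemmas give the result.

\begin{theorem}\label{thm}
Let $\Phi$ be closed under parameter substitutions, and let $\PRA(\Phi)$ be as in
Definition~\ref{def:pra}, so that induction variables are not quantified and inductions
conclude at parameter terms. A sequent is provable in $\PRA(\Phi)$ if and only if it is
the end-sequent of a proof schema with all invariants in $\Phi$. In particular:
\begin{enumerate}
\item The sequents provable in $\PRA$ are exactly the end-sequents of proof schemata
with quantifier-free invariants.
\item The sequents provable in $\PRA^+$ are exactly the end-sequents of proof schemata.
\end{enumerate}
\end{theorem}

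The theorem contains the simulation of arithmetic by schemata, \cite[Lemma~2]{LLM}, under
either reading of the induction rule. Its second item contains \cite[Lemma~1]{LLM} for
the calculus that the proof of that lemma uses. We close by showing that the second item
fails with $\PRA$ in place of $\PRA^+$. The results quoted for this purpose play no role
in Theorem~\ref{thm}.

\begin{proposition}\label{prop}
There is a proof schema whose end-sequent is not provable in $\PRA$, even if the axioms
for equality and successor are added.
\end{proposition}

\begin{proof}
We use two classical facts about $I\Sigma_1$, arithmetic with $\Sigma_1$-induction
\cite[Chapters I and IV]{HP}. First, $I\Sigma_1$ has a model in which some induction
axiom of Peano arithmetic fails. Second, every model of $I\Sigma_1$ has an expansion by
the primitive recursive function symbols that satisfies $\Ecal$ and all quantifier-free
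induction axioms of the expanded language. Hence there are a model $K$ of $\Ecal$, of
the equality and successor axioms and of quantifier-free induction, and a formula $A$,
such that
\[
A(0),\ \forall x\,(A(x)\to A(s(x)))\vdash A(n)
\]
is false in $K$ under some assignment. Here parameters and ordinary variables both range
over $K$. Every rule of $\PRA$ preserves truth in $K$ under all assignments, so this
sequent has no $\PRA$-proof. But it follows from two $\LK$-provable premises by one
induction on $A$. By Lemma~\ref{lem:forth} for $\PRA^+$, it is the end-sequent of a
proof schema.
\end{proof}

\section{Conclusion}

When induction variables are not quantified and inductions conclude at parameter terms,
a recursive proof symbol and an induction inference are interchangeable. One cut turns
the inference into a symbol, and the deduction theorem turns the symbol into an
inference. Induction formulas become invariants and conversely. Thus quantifier-free
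induction corresponds to quantifier-free invariants, while arbitrary schemata prove
strictly more. Neither translation introduces a quantifier if none was present, so the
argument also covers the quantifier-free setting of \cite{LLM24}. We make no claim about
proofs that quantify their induction variables.

\end{document}
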